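# Rapid Mixing for Latent Feature Inference without Coupling

Claude

*Autonomous unpublished manuscript*

## with an Extension to a Wider Parameter Range

## ABSTRACT

Overlapping communities in a network are often explained by binary features hidden at its vertices. Tsourakakis [10] proposed a Metropolis chain for inferring such features. He proved that on a graph with $n$ vertices it mixes in $O(n\log(n/\epsilon))$ steps for a non-trivial range of its mixing parameter $c$. His proof analyzes an explicit coupling and then applies the path coupling theorem.

In this work we give a shorter proof that has no coupling, no case analysis and no imported theorem. A chain that accepts every proposal shrinks the Lipschitz constant of any function by a factor $1-1/n$, and rejections add at most $2cn$ to this factor. The mixing bound follows by applying this to indicator functions. A separate short computation widens the range of $c$ from order $1/n^2$ to order $1/n$, which is the best possible order in general.

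## Categories and Subject Descriptors

G.2.2 [**Graph Theory**]: Graph Algorithms; G.3 [**Probability and Statistics**]: Markov Processes

## General Terms

Theory

## Keywords

Markov chains; Mixing time; Latent features; Overlapping clustering

## 1. INTRODUCTION

Recovering the hidden attributes behind the links of a network is a basic task in graph mining and machine learning. In the model of Tsourakakis [10], every vertex carries $k$ binary features, and two vertices are more likely to be adjacent if they have a feature in common. His algorithm searches the $2^{nk}$ labelings with a Metropolis chain. Each step proposes a new label for one vertex, and a parameter $c$ controls how often harmful proposals are rejected. His main theorem [10, Theorem 2] says that this chain mixes rapidly for a non-trivial range of $c$. It is proved there with $c=1/(3n^2)$ and $n\ge4$.

Consider first the toy case $c=0$, where nothing is rejected. With probability $1/n$, a step overwrites the label of a given vertex. The influence of that label on any expectation therefore decays like $(1-1/n)^t$, and the starting state is forgotten after about $n\ln n$ steps. For $c=1/(3n^2)$, a step is rejected with probability at most $1/(3n)$. This allows of order $\log n$ rejections during the run, so they cannot simply be ignored. We ask the following question:

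*Can rapid mixing of the Metropolis chain be read off directly from the chain that never rejects?*

It can, provided that the two chains are compared one step at a time. Our contributions are as follows.

**Simplicity.** We derive the mixing bound from two one-line estimates and the triangle inequality. We never compare the acceptance probabilities at two different states, which is what occupies most of the proof in [10].

**Full strength.** We obtain $t_{mix}(\epsilon)\le\lceil 3n\ln(n/\epsilon)\rceil$ for every graph, every $k$ and every $0<c\le1/(3n^2)$.

**Range.** In a section that the main proof does not use, we extend this bound to $c\le 1/(6n)$ and show that mixing can be exponentially slow for $c\ge 8/n$.

Tracking Lipschitz constants is a classical technique, and so is comparing a Metropolis chain with its proposals. We discuss their sources in Section 5.

## 2. THEORETICAL PRELIMINARIES

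We need only definitions. Let $G(V,E)$ be a simple graph with $n\ge2$ vertices and $m$ edges, and let $k\ge1$. A *state* is a labeling $\omega:V\to\{0,1\}^k$, and $\Omega$ is the set of states. We write $\omega\sim\sigma$ if the two states differ on at most one vertex. A transition matrix $P$ acts on functions by $Pf(\omega)=\sum_\sigma P(\omega,\sigma)f(\sigma)$.

DEFINITION 1 (MIXING TIME). *For a chain $P$ with stationary distribution $\pi$, $t_{mix}(\epsilon)$ is the least $t\ge0$ such that*

$$|P^t(\omega,A)-\pi(A)|\le\epsilon\qquad\text{for all }\omega\in\Omega,\ A\subseteq\Omega .$$

The maximum of the left side over $A$ is the total variation distance, so this agrees with [10]. Since $t_{mix}(\epsilon)=0$ for $\epsilon\ge1$, we take $0<\epsilon<1$.

DEFINITION 2 (LIPSCHITZ CONSTANT). *For $f:\Omega\to\mathbb R$, let*

$$L(f)=\max_{\omega\sim\sigma}|f(\omega)-f(\sigma)| .$$

## 3. PROPOSED PROOF

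**Objective.** The score of a state is the number of vertex pairs that it explains correctly [1, 10]:

$$h(\omega)=\sum_{\{u,v\}\in E}1\big(\omega^T(u)\omega(v)\ge1\big)+\sum_{\{u,v\}\notin E}1\big(\omega^T(u)\omega(v)=0\big).$$

**The chain.** Let $\omega^{v,x}$ be the state obtained from $\omega$ by giving vertex $v$ the label $x$. Algorithm 1 defines the transition matrix $P$.

**Algorithm 1** One step of the Metropolis chain of [10], from state $\omega$

> 1: Draw $(v,x)$ uniformly from $V\times\{0,1\}^k$.
>
> 2: Set $r=1-\min\big(1,e^{c(h(\omega^{v,x})-h(\omega))}\big)$.
>
> 3: With probability $r$, reject and stay at $\omega$. Otherwise move to $\omega^{v,x}$.

Call $e^{ch(\omega)}$ the *weight* of $\omega$. For distinct states $\omega\sim\sigma$, the quantity

$$e^{ch(\omega)}P(\omega,\sigma)=\frac{\min(e^{ch(\omega)},e^{ch(\sigma)})}{n2^k}$$

is symmetric in $\omega$ and $\sigma$. Hence $\pi(\omega)\propto e^{ch(\omega)}$ is stationary, and for $c>0$ it favors states with higher scores. In [10], non-triviality of $c$ is established by showing that the weight of the optimal states is at least a constant greater than 1. We include this in the statement.

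THEOREM 1 ([10, Theorem 2], with explicit constants). *For $0<c\le\frac1{3n^2}$,*

$$t_{mix}(\epsilon)\le\Big\lceil 3n\ln\frac n\epsilon\Big\rceil=O\Big(n\log_2\frac n\epsilon\Big).$$

*For $c=\frac1{3n^2}$, every maximizer of $h$ has weight at least $e^{1/24}$.*

PROOF. For any $f:\Omega\to\mathbb R$, Algorithm 1 gives

$$Pf(\omega)=\underbrace{\mathbb E_{v,x}\big[f(\omega^{v,x})\big]}_{Qf(\omega)}+\underbrace{\mathbb E_{v,x}\big[r\cdot\big(f(\omega)-f(\omega^{v,x})\big)\big]}_{Rf(\omega)} .$$

*Proposals.* If $\omega$ and $\sigma$ differ only at $u$, then $\omega^{v,x}\sim\sigma^{v,x}$, and these two states are equal when $v=u$. Hence $L(Qf)\le(1-\frac1n)L(f)$.

*Rejections.* A vertex lies in $n-1$ pairs, so relabeling it changes $h$ by less than $n$. Hence $r\le1-e^{-cn}\le cn$, and $|Rf|\le cn\,L(f)$ at every state.

By the triangle inequality,

$$L(Pf)\le\Big(1-\frac1n+2cn\Big)L(f)\le\Big(1-\frac1{3n}\Big)L(f).\qquad(1)$$

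Now let $f$ be the indicator of a set $A\subseteq\Omega$, so that $L(f)\le1$ and $P^tf(\omega)=P^t(\omega,A)$. Any two states are joined by at most $n$ single-vertex changes, and $\pi(A)=\sum_\sigma\pi(\sigma)P^tf(\sigma)$ is an average of values of $P^tf$. Applying (1) $t$ times, we get

$$|P^t(\omega,A)-\pi(A)|\le n\,L(P^tf)\le n\,e^{-t/(3n)} .\qquad(2)$$

This is at most $\epsilon$ once $t\ge3n\ln(n/\epsilon)$.

For the last claim, the all-ones and all-zeros states score $m$ and $\binom n2-m$. So $\max h\ge\frac12\binom n2\ge n^2/8$, and $c\max h\ge1/24$ when $c=1/(3n^2)$. $\square$

We remark that the first inequality in (1) holds for all $c\ge0$. Its factor never exceeds the factor $1-\frac1n+2cn+c$ obtained in [10], so the shorter argument gives up nothing in the rate or in the range of $c$.

## 4. FURTHER RESULTS

**A wider range.** The mixing bound above used only that relabeling a vertex changes $h$ by less than $n$. Comparing the rejection probabilities at neighboring states gains a factor of order $n$ in the range.

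PROPOSITION 1. *The mixing bound of Theorem 1 holds for all $0<c\le\frac1{6n}$.*

PROOF. Let $\omega$ and $\sigma$ differ only at $u$. Given $(v,x)$, write $\omega'=\omega^{v,x}$ and $\sigma'=\sigma^{v,x}$, and let $r$ and $s$ be the respective rejection probabilities. Then $Pf(\omega)-Pf(\sigma)$ is the average over $(v,x)$ of

$$D=(1-r)\big(f(\omega')-f(\sigma')\big)+r\big(f(\omega)-f(\sigma)\big)+(r-s)\big(f(\sigma)-f(\sigma')\big).$$

If $v=u$, the first term vanishes. Since $r,s\in[0,cn]$, we get $|D|\le2cn\,L(f)$.

If $v\ne u$, the increments $h(\omega')-h(\omega)$ and $h(\sigma')-h(\sigma)$ differ only in the contribution of the pair $\{u,v\}$, hence by at most 2. The map $z\mapsto\min(1,e^{cz})$ is $c$-Lipschitz, so $|r-s|\le2c$ and $|D|\le(1+2c)L(f)$.

Averaging gives $L(Pf)\le(1-\frac1n+4c)L(f)\le(1-\frac1{3n})L(f)$, and (2) follows as before. $\square$

**Limits of the range.** The bottleneck argument familiar from the Ising model on the complete graph [8] shows that the order $1/n$ cannot be improved in general.

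PROPOSITION 2. *Let $n$ be even, let $k=1$, and let $G$ be the disjoint union of two cliques of size $n/2$. If $c\ge8/n$, then $t_{mix}(1/4)\ge(e/2)^n/(4e^2)$.*

PROOF. Let $a$ and $b$ count the vertices labeled 1 in the two cliques, and let $h_0$ be the score of the all-zeros state. Then

$$h=h_0+\binom a2+\binom b2-ab=h_0+\frac{(a-b)^2-a-b}2 .$$

On the set $B=\{a=b\}$ we have $h\le h_0$. The state $\omega^*$ with $(a,b)=(n/2,0)$ scores $h_0+n(n-2)/8$. By stationarity, for every $j$,

$$P^j(\omega^*,B)\le\frac{\pi(B)}{\pi(\omega^*)}\le2^ne^{-(n-2)}=:\delta .$$

A step changes $a-b$ by at most 1, so the chain started at $\omega^*$ can enter $A=\{a\le b\}$ only through $B$. Thus $P^t(\omega^*,A)\le t\delta$. By symmetry $\pi(A)\ge1/2$, so $t_{mix}(1/4)\ge1/(4\delta)$. $\square$

## 5. RELATED WORK

**Learning latent features.** The objective $h$ comes from the overlapping correlation clustering problem of Bonchi, Gionis and Ukkonen [1]. The chain and Theorem 1 are due to Tsourakakis [10]. So are two ingredients that we reproved: the lower bound $e^{-cn}$ on acceptance, and the use of the two constant labelings.

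His is the only earlier proof of the theorem that we know. It defines a coupling in two cases and checks the marginals in each. It then bounds the probabilities that the distance falls and rises, and concludes with the theorem of Bubley and Dyer [3]. The textbook device of sharing a uniform random variable between the copies [8] would shorten the construction. One would still have to analyze a joint process and convert the result to total variation. In our proof, (1) replaces the construction and analysis of the coupling, and (2) replaces the path coupling theorem.

**Contraction of Lipschitz constants.** Proving convergence by bounding single-site variations of functions belongs to the method of Dobrushin [4]. Dyer, Goldberg and Jerrum [5] study how such proofs relate to path coupling. Ollivier [9] presents the equivalence between contraction of Lipschitz constants and contraction in transportation distance, and works out the rate $1/n$ on the hypercube. We claim no novelty for this principle. Checking Dobrushin's condition requires estimating the influence of one vertex on the update of another, much as in Proposition 1. The splitting $P=Q+R$ makes this unnecessary for Theorem 1.

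**Metropolis chains as perturbations.** Closest in spirit is the work of Eberle [6] on chains in $\mathbb R^d$. Using a coupling, he derives contraction of a Metropolis chain from contraction of its proposals, a bound on the rejection probability, and a bound on how rejection depends on the state. Gissler, Saremi and Bach [7] use the same three ingredients for discrete samplers, and Proposition 1 follows this pattern. Theorem 1 needs only the first two, because a rejection alters the outcome at just one vertex.

Bou-Rabee and Oberdörster [2] transfer mixing from the proposal chain when a whole mixing period is likely to pass without a rejection. With the bound $r\le cn$, this would require $c=O(1/(n^2\log n))$. All weights tend to 1 for such $c$, so that route does not give Theorem 1.

## 6. CONCLUSION

**Summary.** The rapid mixing theorem of [10] reduces to one inequality: proposals remove a $1/n$ fraction of the Lipschitz constant, and rejections restore at most a $2cn$ fraction. A refinement carries the same mixing bound up to $c=1/(6n)$.

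**Open Problems.** Like the original theorem, our results concern sampling from $\pi$. They do not guarantee that the chain finds a nearly optimal labeling. For which graphs does it do so quickly at the constant values of $c$ that work well in the experiments of [10]? For a given $k$, what is the supremum of the constants $\beta$ such that the chain with $c=\beta/n$ mixes rapidly on every graph?
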